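\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{rem}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\bd}{blkdiag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Lossless free parametrization of the certified gains in a network\\ of neural closed-loop maps by neighbor-to-neighbor communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed neural controller for a pre-stabilized system can be trained without constraints if its local $\mathcal{L}_2$ gains satisfy a network Linear Matrix Inequality (LMI) by design. The existing parametrizations reach only part of the feasible gains, and they restrict how signals enter and leave the network. For all input, coupling and output matrices that respect a connected communication graph, we give an explicit analytic map whose image is exactly the set of strictly feasible gains. Each of the $N$ nodes knows these matrices, holds $2N+2$ free parameters, and reads only those of its neighbors. With $h\le N$ hops, $O(N/h)$ parameters per node suffice. This order is optimal in the worst case among maps given by closed-form (o-minimal) formulas: certain chains with signals of dimension about $\sqrt N$ require $N/(4h)$. A second construction uses only local coupling data, provided that nodes sharing a disturbance or a control signal are neighbors. For bounded degrees and signal dimensions, it is exact on trees and arbitrarily accurate on planar graphs, with a number of parameters per node independent of $N$.
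\end{abstract}

\section{Introduction}
Power grids, vehicle platoons and robot teams are operated by many local controllers, each communicating with a few others. Neural networks allow these controllers to optimize non-convex costs, but policies that are stable in isolation can become unstable once they are coupled. This motivates \emph{free} parametrizations, in which stability holds for all values of the trainable parameters.

For a pre-stabilized plant, Neural System Level Synthesis \cite{nsls} reduces closed-loop stability to the stability of one operator inside the controller. Recurrent Equilibrium Networks (RENs) \cite{ren} and structured state-space models \cite{ssm} parametrize such operators freely, with a prescribed gain. For some dense architectures, the entire feasible set of the underlying LMI has been parametrized \cite{gokhale}. These constructions are centralized. For networks, dissipativity theory provides an LMI in the local gains and multipliers \cite{arcak}. Conditions of this kind can be checked by iterative distributed algorithms \cite{jang}, which would have to be run again whenever the gains change.

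The closest works are those of Massai et al.\ \cite{massai} and Saccani et al.\ \cite[Thm.~1]{source}, who enforce the network LMI through Gershgorin's theorem. Their formulas require each disturbance component to enter exactly one channel and the output matrix to have orthogonal columns, and they miss part of the feasible gains. Relaxing the first requirement and reducing the conservatism are left open in \cite[Rems.~4 and~6]{source}. The recent extension \cite{pnp} gives a neighbor-based map and a map based on a bound on the norm of the coupling matrix. Both retain the structural requirements and rely on sufficient conditions for the LMI.

\subsubsection*{Contributions}
We obtain three results. First, we remove both structural requirements and all the conservatism with respect to the strict LMI, using one exchange of parameters between neighbors that know the interconnection matrix (Theorem~\ref{th:main}). Second, under a regularity condition met by closed-form maps, we show that some exchange is necessary and that our number of parameters has the optimal worst-case order for each radius $h\le N$, when the signal dimensions may grow (Theorem~\ref{th:low}). Third, when nodes sharing an external signal are neighbors, we give a variant based on local coupling data. For bounded degrees and signal dimensions, it is exact on trees and nearly exact on lattices and planar graphs, with size independent of $N$ (Theorem~\ref{th:patch}).

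We borrow several ideas. Giving every node a global copy, spreading it over several hops, and cut-and-paste lower bounds are standard in local certification \cite{kkp,gs,redundancy}. Dimension bounds for real-valued messages appear in \cite{abelson}. A certification scheme may reject inconsistent copies, whereas a free parametrization must turn them into feasible gains. We achieve this with Gaussian overlaps, a device used to build nonstationary covariances in spatial statistics \cite{higdon,paciorek}.

\section*{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\mathbb{S}^k$ for the symmetric $k\times k$ matrices, and $\mathbf 1=(1,1)$. A causal operator is in $\mathcal L_2$ if it maps $l_2$ into $l_2$. The graph $\cG=(\cV,\mathcal E)$ is undirected and connected, with $N\ge2$ nodes and maximum degree $\Delta$. The set $\cN_i$ consists of $i$ and its neighbors. A matrix partitioned by nodes is \emph{$\cG$-sparse} if its block $(i,j)$ vanishes for $j\notin\cN_i$. For $X\in\mathbb S^k$ and $\sigma>0$, the analytic function $\Lambda_\sigma(X)=\sigma\log\tr\exp(X/\sigma)$ satisfies
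\begin{equation}\label{eq:soft}
\lambda_{\max}(X)\le\Lambda_\sigma(X)\le\lambda_{\max}(X)+\sigma\log k .
\end{equation}

\section{Preliminaries}
\subsection{Distributed nonlinear systems}
We adopt the setting of \cite{source}. Subsystem $i\in\cV$ evolves as
\[
x^{[i]}_t=f^{[i]}\big(x^{[\cN_i]}_{t-1},u^{[i]}_{t-1}\big)+w^{[i]}_t,\qquad x_0^{[i]}=w_0^{[i]}.
\]
Stacking the subsystems gives $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w$, with $\mathbf F$ strictly causal.

\begin{Assumption}\label{as:plant}
The map $(\mathbf w,\mathbf u)\mapsto\mathbf x$ is in $\mathcal L_2$.
\end{Assumption}

The controller computes $\widehat{\mathbf w}=\mathbf x-\mathbf F(\mathbf x,\mathbf u)$ and applies $\mathbf u=\cR(\widehat{\mathbf w})$. The operator $\cR$ consists of sub-operators $\mathbf z^{[i]}=\cR^{[i]}(\mathbf v^{[i]})$, with $v^{[i]}\in\R^{q_i}$, $z^{[i]}\in\R^{r_i}$ and $q_i,r_i\ge1$, coupled by
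\begin{equation}\label{eq:M}
\begin{bmatrix}v\\u\end{bmatrix}=\bar M\begin{bmatrix}z\\\widehat w\end{bmatrix},\qquad
\bar M=\begin{bmatrix}M_{vz}&M_{vw}\\M_{uz}&0\end{bmatrix}.
\end{equation}
Each $\cR^{[i]}$ has gain at most $\gamma^{[i]}$ for all values of its own weights $\theta^{[i]}$, as is the case for RENs.

\begin{Assumption}\label{as:sparse}
$M_{vz}$, $M_{vw}$ and $M_{uz}$ are $\cG$-sparse.
\end{Assumption}

This only says that signals travel along edges. In particular, several sub-operators may receive combinations of the same disturbances.

\subsection{Problem formulation}
Fix a target gain $\gamma_R>0$. For positive $\alpha^{[i]},\beta^{[i]}$, set $A=\bd(\alpha^{[i]}I_{r_i})$, $B=\bd(\beta^{[i]}I_{q_i})$ and
\begin{equation}\label{eq:gain}
\gamma^{[i]}=\big(\alpha^{[i]}\beta^{[i]}\big)^{-1/2}.
\end{equation}
The network LMI of \cite[Prop.~1]{source}, with multipliers $\alpha^{[i]}$, reads
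\begin{equation}\label{eq:lmi}
\bar M^\top\bd(B^{-1},I)\,\bar M\preceq\bd(A,\gamma_R^2I).
\end{equation}
Let $\overline\Gamma$ be the set of gain vectors \eqref{eq:gain} arising from solutions of \eqref{eq:lmi}, and $\Gamma$ the set arising from strict solutions.

We give each node a vector $b^{[i]}\in\R^d$, and call $d$ the \emph{size}. We seek a map $\eta:\R^{Nd}\to\R^N$, $\gamma=\eta(b)$, with three properties:
\begin{itemize}
\item[\textbf{C}-1] It is \emph{free}: $\eta(b)\in\overline\Gamma$ for all $b$.
\item[\textbf{C}-2] It is \emph{lossless}: its image contains $\Gamma$.
\item[\textbf{C}-3] It is \emph{$h$-hop}: $\gamma^{[i]}$ depends only on the parameters of nodes within distance $h$ of $i$.
\end{itemize}
The maps of \cite[Thm.~1]{source}, \cite{massai} and \cite[Thm.~1]{pnp} are free and $0$-hop, so their images are products of intervals.

\section{Main result: Lossless free parametrization with local communication}
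We first rewrite \eqref{eq:lmi} so that all unknowns lie on the diagonal. We then meet \textbf{C}-1 to \textbf{C}-3 with $h=1$, bound the size from below, and reduce it for structured graphs.

\subsection{Networked controller}
In the coordinates $(z,v)$, define $C=J+E^\top E$, where
\[
J=\begin{bmatrix}0&M_{vz}^\top\\M_{vz}&0\end{bmatrix},\qquad
E=\begin{bmatrix}M_{uz}&0\\0&\gamma_R^{-1}M_{vw}^\top\end{bmatrix}.
\]
From now on we group rows and columns by node. Under Assumption~\ref{as:sparse}, $J$ and $E$ are $\cG$-sparse, although $C$ need not be. For $a\in\R^{2N}$ with pairs $a(i)=(\alpha^{[i]},\beta^{[i]})$, let
\[
D_i(a(i))=\bd(\alpha^{[i]}I_{r_i},\beta^{[i]}I_{q_i}),
\]
and let $D(a)$ be the block diagonal matrix with these blocks. The diagonal entries of $C$ are non-negative, so $D(a)\succ C$ forces $a>0$. Part (b) of the next proposition is the usual dissipativity argument \cite{arcak,massai}, completed by well-posedness.

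\begin{prop}\label{pr:lmi}
(a) For $a>0$, \eqref{eq:lmi} is equivalent to $D(a)\succeq C$, and its strict version to $D(a)\succ C$.

(b) Let $\gamma\in\Gamma$. Suppose that each $\cR^{[i]}$ is causal, maps $0$ to $0$, and has incremental gain at most $\gamma^{[i]}$. Then \eqref{eq:M} defines a unique causal operator $\cR$, with incremental gain at most $\gamma_R$. Under Assumption~\ref{as:plant}, the closed loop is $\mathcal L_2$ stable.
\end{prop}
\begin{proof}
(a) By a Schur complement, \eqref{eq:lmi} is equivalent to
\[
\begin{bmatrix}\bd(A,\gamma_R^2I)&\bar M^\top\\ \bar M&\bd(B,I)\end{bmatrix}\succeq0 .
\]
The principal block of $(\widehat w,u)$ is $\bd(\gamma_R^2I,I)$. Eliminating it gives $D(a)+J-E^\top E$, and changing the sign of $v$ gives $D(a)-C$. The same steps apply to strict inequalities.

(b) Let $\delta$ denote differences of trajectories, and $\|\cdot\|_A$ the $A$-weighted norm on a finite horizon. By \eqref{eq:gain}, $\|\delta\mathbf z\|_A\le\|\delta\mathbf v\|_{B^{-1}}$. The strict LMI implies $M_{vz}^\top B^{-1}M_{vz}\prec A$, so the loop equation for $\mathbf z$ is a contraction on each horizon. Its unique solutions agree across horizons and define a causal operator with $\cR(0)=0$. Moreover, \eqref{eq:lmi} yields
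\[
\|\delta\mathbf v\|_{B^{-1}}^2+\|\delta\mathbf u\|_I^2\le\|\delta\mathbf z\|_A^2+\gamma_R^2\|\delta\widehat{\mathbf w}\|_I^2,
\]
which proves the gain bound. Since $\widehat{\mathbf w}=\mathbf w$, a disturbance in $l_2$ gives $\mathbf u\in l_2$, and hence $\mathbf x\in l_2$.
\end{proof}

By (a), $\Gamma$ is closed under decreasing any gain to a smaller positive value, and $(1-\varepsilon)\overline\Gamma\subseteq\Gamma$ for $0<\varepsilon<1$. Strictness therefore discards only boundary points.

\subsection{Lossless free parametrization}
A central unit could make any $s\in\R^{2N}$ feasible by adding more than $\lambda_{\max}(C-D(s))$ to all its entries. We let each node do this with its own copy of $s$. The copies are unconstrained and may disagree, and no node can detect disagreement outside its neighborhood. The following lemma nevertheless merges them into one certificate.

\begin{lemma}\label{le:glue}
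Let $Z(s)=Z_0+\sum_{l=1}^\nu s_lZ_l$, where the $Z_l$ are symmetric with blocks indexed by $P\subseteq\cV$, and $\|Z_l\|\le1$ for $l\ge1$. Given any $s^{[i]}\in\R^\nu$ and $\sigma_i>0$ for $i\in P$, define
\begin{align}
\omega_{ij}&=\Big(\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\Big)^{\nu/2}
\exp\Big(-\frac{|s^{[i]}-s^{[j]}|^2}{4(\sigma_i^2+\sigma_j^2)}\Big),\label{eq:omega}\\
\phi_i&=\Lambda_{\sigma_i}\big(-Z(s^{[i]})\big)+\nu\sigma_i,\label{eq:phi}
\end{align}
and $s^{[ij]}=(\sigma_j^2s^{[i]}+\sigma_i^2s^{[j]})/(\sigma_i^2+\sigma_j^2)$. Then the matrix $\widetilde Z$ with blocks
\[
\widetilde Z_{ii}=Z(s^{[i]})_{ii}+\phi_iI,\qquad
\widetilde Z_{ij}=\omega_{ij}Z(s^{[ij]})_{ij}\quad(i\ne j)
\]
is positive semidefinite.
\end{lemma}
\begin{proof}
Let $\chi_i$ be the square root of the Gaussian density with mean $s^{[i]}$ and covariance $\sigma_i^2I$. Completing the square shows that $\chi_i\chi_j$ equals $\omega_{ij}$ times a Gaussian density with mean $s^{[ij]}$. Put $\lambda(s)=\lambda_{\max}(-Z(s))$ and $\chi(s)=\bd(\chi_i(s)I)$. Then
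\[
\int_{\R^\nu}\chi(s)\big(Z(s)+\lambda(s)I\big)\chi(s)\,ds\succeq0 .
\]
Since $Z$ is affine, this integral has the same off-diagonal blocks as $\widetilde Z$. Its diagonal blocks are $Z(s^{[i]})_{ii}+\mathbb E[\lambda(s^{[i]}+\sigma_i\xi)]I$, with $\xi$ standard Gaussian. Now $\lambda(s^{[i]}+\sigma_i\xi)\le\lambda(s^{[i]})+\sigma_i\sum_l|\xi_l|$ and $\mathbb E|\xi_l|\le1$. By \eqref{eq:soft}, the expectation is at most $\phi_i$.
\end{proof}

The overlap $\omega_{ij}\in(0,1]$ equals one exactly when nodes $i$ and $j$ hold the same $s$ and $\sigma$. Our main result adds a penalty for overlaps below one, along edges only.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:sparse} hold. Give node $i$ the parameters $b^{[i]}=(s^{[i]},\tau_i,c_i)\in\R^{2N}\times\R\times\R$, and set $\sigma_i=e^{\tau_i}$. Define $\omega_{ij}$ and $\phi_i$ by \eqref{eq:omega}--\eqref{eq:phi}, with $Z(s)=D(s)-C$ and $\nu=2N$. Let
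\begin{equation}\label{eq:map}
(\alpha^{[i]},\beta^{[i]})=s^{[i]}(i)+(\phi_i+\pi_i+e^{c_i})\mathbf 1,
\end{equation}
where
\begin{multline}\label{eq:pi}
\pi_i=\sum_{j\in\cN_i}(1-\omega_{ij})\|J_{ij}\|\\
+\sum_{j\in\cN_i}|\cN_j|\,\|E_{ji}\|^2\Big(\sigma_j+\frac{(1-\omega_{ij})^2}{\sigma_j}\Big).
\end{multline}

(a) The image of \eqref{eq:map} is exactly the set of strict solutions of \eqref{eq:lmi}. Hence \eqref{eq:map} and \eqref{eq:gain} define an analytic $1$-hop map of size $2N+2$ with image $\Gamma$.

(b) For each $1\le h\le N$, redistributing the parameters gives an analytic $h$-hop map of size $1+\lceil(2N+1)/h\rceil$ with image $\Gamma$.
\end{theorem}

All theorems are proved in the Appendix. Algorithm~\ref{alg} shows how the map is used. Under the hypotheses of Proposition~\ref{pr:lmi}(b), every iterate is stabilizing, whatever update rule the nodes apply.

\begin{algorithm}
\caption{Training over all strictly certified gains}\label{alg}
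\begin{algorithmic}
\State Choose arbitrary $\theta^{[i]}$ and $b^{[i]}$, $i\in\cV$.
\For{each epoch}
\State Node $i$ sends $(s^{[i]},\tau_i)$ to its neighbors.
\State Node $i$ computes $\gamma^{[i]}$ from \eqref{eq:map} and \eqref{eq:gain}.
\State Simulate the closed loop and evaluate the loss.
\State Take an unconstrained gradient step in $(\theta,b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
The first sum in \eqref{eq:pi} is a block Gershgorin radius in which each edge is discounted by the agreement of its endpoints. In \cite{source,massai}, the radius is always paid in full. The second sum handles shared disturbances and outputs. These couple nodes at distance two, yet such nodes never compare their parameters.
\end{rem}

\begin{rem}
Losslessness refers to the gains certified by \eqref{eq:lmi}. It does not remove any conservatism in the parametrization of the individual sub-operators, and it does not imply convergence of gradient descent. Moreover, $\phi_i$ requires the whole fixed matrix $C$. Section~\ref{sec:patch} dispenses with this knowledge.
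\end{rem}

\subsection{Optimality of the size}
A bound on the number of real parameters must exclude maps that pack several numbers into one. We call a lossless map \emph{regular} if it has a continuous right inverse on $\Gamma$, or if it is definable in an o-minimal expansion of the real field \cite{vdd}. The real field with exponentiation is o-minimal \cite{wilkie}. The second option therefore covers every finite formula built from arithmetic operations, roots, $\exp$, $\log$, maxima and eigenvalues, including all the maps in this paper.

\begin{theorem}\label{th:low}
For every $k\ge1$, there are networks with the following properties. They satisfy Assumption~\ref{as:sparse}, with $\gamma_R=1$ and block diagonal $M_{vw}$ and $M_{uz}$.

(a) A chain of $N=k(k+1)$ nodes with signals of dimension $k$, on which every regular, lossless, free $h$-hop map satisfies $4hd\ge N$. In particular, $h=0$ is impossible.

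(b) A network of $N=6k^2$ nodes with scalar signals and $\Delta\le4$, on which every regular, lossless, free $1$-hop map satisfies $d>\sqrt N/10$.
\end{theorem}

These bounds hold even if all nodes know $\bar M$. For $N=k(k+1)$ and $1\le h\le N$, Theorems~\ref{th:main}(b) and~\ref{th:low}(a) place the optimal worst-case size of regular maps between $N/(4h)$ and $5N/h$.

\subsection{Parametrization from local coupling data}\label{sec:patch}
We now replace the global copies by copies of small patches, under one more assumption.

\begin{Assumption}\label{as:C}
$C$ is $\cG$-sparse.
\end{Assumption}

Given Assumption~\ref{as:sparse}, this holds whenever nodes that share an entry of $\widehat w$ or of $u$ are neighbors. It also holds in \cite{source,massai,pnp}, where $E^\top E$ is diagonal.

Let $\cP$ be a finite family of non-empty subsets of $\cV$, called patches, with repetitions allowed. Let $Z_P(s)$, $s\in\R^{\nu_P}$, be the general symmetric $\cG$-sparse matrix on the coordinates of $P$, where $s$ lists its free entries on and above the diagonal. Node $i$ holds $\tau_i,c_i\in\R$, a pair $\hat a^{[i]}\in\R^2$, and a vector $s_P^{[i]}\in\R^{\nu_P}$ for each $P\ni i$. With $\sigma_i=e^{\tau_i}$, Lemma~\ref{le:glue} produces a matrix $\widetilde Z_P$ for each patch, which we extend by zeros. Set $G=C+\sum_P\widetilde Z_P$ and
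\begin{multline}\label{eq:patch}
(\alpha^{[i]},\beta^{[i]})=\hat a^{[i]}+\Big[\Lambda_{\sigma_i}\big(G_{ii}-D_i(\hat a^{[i]})\big)\\
+\sum_{j\in\cN_i\setminus\{i\}}\big(\|G_{ij}\|_F^2+\sigma_i^2\big)^{1/2}+e^{c_i}\Big]\mathbf 1 .
\end{multline}
Besides the parameters in $\cN_i$, node $i$ needs only its block row of $C$ and the topology and dimensions of its patches.

\begin{theorem}\label{th:patch}
Under Assumptions~\ref{as:sparse} and~\ref{as:C}, equations \eqref{eq:patch} and \eqref{eq:gain} define an analytic $1$-hop map into $\Gamma$, for any $\cP$. Let $\bar k=\max_i(q_i+r_i)$ and $0<\varepsilon<1$. The patches can be chosen from $\cG$ and $\varepsilon$ alone so that:

(a) on any graph, the image is $\Gamma$ and $d\le4+N(\Delta+1)\bar k^2$;

(b) on a tree, the image is $\Gamma$ and $d\le4+\Delta\bar k(2\bar k+1)$;

(c) on a subgraph of the lattice $\mathbb Z^\ell$, with $\ell$ fixed, the image contains $(1-\varepsilon)\Gamma$ and $d=O(\bar k^2\varepsilon^{-\ell/2})$;

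(d) on a planar graph, the image contains $(1-\varepsilon)\Gamma$ and $d$ is bounded in terms of $\varepsilon$, $\Delta$ and $\bar k$ only.
\end{theorem}

\begin{rem}
By Theorem~\ref{th:low}(a), no regular map improves the quadratic dependence on $\bar k$ in (b). Since \eqref{eq:patch} is feasible for every $C$ satisfying Assumption~\ref{as:C}, the admissible entries of $M_{vz}$ may also be trained without constraints.
\end{rem}

\section{Example}
We compare the parametrizations on a chain with scalar signals, where all quantities can be computed by hand. Let
\[
v^{[1]}=\widehat w^{[1]},\quad v^{[i]}=z^{[i-1]}+\widehat w^{[i]}\ \ (i\ge2),\quad u=z,
\]
and $\gamma_R=N$. The assumptions of \cite{source,massai,pnp} hold. The gain from the first disturbance to the last control input is at most $\prod_i\gamma^{[i]}$, with equality when each $\cR^{[i]}$ is multiplication by $\gamma^{[i]}$.

The formulas of \cite[Thm.~1]{source} and \cite[Thm.~1]{pnp} impose $\gamma^{[1]}\le N/\sqrt2$, $\gamma^{[N]}\le1$, and $\gamma^{[i]}\le1/\sqrt2$ at the other nodes. Therefore
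\[
\textstyle\prod_i\gamma^{[i]}\le N\,2^{-(N-1)/2}.
\]
In contrast, $\alpha^{[i]}=N+1$ and $\beta^{[i]}=N^{-1}+N^{-2}$ give, in the coordinates $(z,v)$,
\[
D(a)-C=\begin{bmatrix}NI&-M_{vz}^\top\\-M_{vz}&N^{-1}I\end{bmatrix}\succeq0,
\]
because $\|M_{vz}\|=1$. Thus $\Gamma$ contains every uniform gain below $N/(N+1)$, and hence vectors with $\prod_i\gamma^{[i]}>1/e$. Theorem~\ref{th:patch}(b) reaches all of them with at most $24$ parameters per node. The available end-to-end gain no longer decays exponentially with $N$.

A rule that sees $M_{vz}$ only through its norm is not lossless here either. It must remain valid for $M_{vz}=I$, which forces $\gamma^{[1]}<1$. Yet $\Gamma$ contains vectors with $\gamma^{[1]}$ arbitrarily close to $N$: take $a(1)$ slightly above $(1,N^{-2})$ and all other entries of $a$ large.

\section{Conclusions}
One exchange between neighbors is enough to parametrize freely all gains that strictly satisfy the network LMI, for every interconnection of the form \eqref{eq:M} that respects the graph. Among regular maps, and with unrestricted signal dimensions, the worst-case number of parameters per node has order $N/h$. For scalar signals, bounded degree and one hop, we leave a gap between $\sqrt N$ and $N$. Closing this gap and testing the training behavior of the new maps are natural next steps.

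\appendix
\subsection{Proof of Theorem~\ref{th:main}}
\emph{Feasibility.} Let $a$ be given by \eqref{eq:map}, let $\widetilde Z\succeq0$ be the matrix of Lemma~\ref{le:glue}, and let $R$ have blocks $R_{ij}=(1-\omega_{ij})C_{ij}$ for all $i,j\in\cV$. Comparing blocks gives
\[
D(a)-C=\widetilde Z+\bd\big((\pi_i+e^{c_i})I\big)-R .
\]
It thus suffices to show that $y^\top Ry\le\sum_i\pi_i|y_i|^2$ for all $y$. We treat the two terms of $C=J+E^\top E$ separately. Since $2|y_i||y_j|\le|y_i|^2+|y_j|^2$,
\[
\sum_{i,j}(1-\omega_{ij})y_i^\top J_{ij}y_j\le\sum_i|y_i|^2\sum_{j\in\cN_i}(1-\omega_{ij})\|J_{ij}\| .
\]
This accounts for the first sum in \eqref{eq:pi}.

Next, fix a block row $j$ of $E$ and put $x_i=E_{ji}y_i$. In what follows, sums run over $\cN_j$. As $\omega_{il}=\int\chi_i\chi_l$, this row contributes
\[
T_j=\sum_{i,l}(1-\omega_{il})x_i^\top x_l=\Big|\sum_ix_i\Big|^2-\int\Big|\sum_i\chi_ix_i\Big|^2
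\]
to $y^\top Ry$. By the Cauchy--Schwarz inequality against $\chi_j$, the integral is at least $|\sum_i\omega_{ij}x_i|^2$. Factoring the difference of squares, we obtain
\begin{align*}
T_j&\le2\Big(\sum_i(1-\omega_{ij})|x_i|\Big)\Big(\sum_i|x_i|\Big)\\
&\le\frac1{\sigma_j}\Big(\sum_i(1-\omega_{ij})|x_i|\Big)^2+\sigma_j\Big(\sum_i|x_i|\Big)^2\\
&\le|\cN_j|\sum_i\Big(\frac{(1-\omega_{ij})^2}{\sigma_j}+\sigma_j\Big)\|E_{ji}\|^2|y_i|^2 .
\end{align*}
Summing over $j\in\cV$ accounts for the second sum in \eqref{eq:pi}. Hence $D(a)\succ C$. In particular $a>0$, so the gains are analytic in $b$. The $1$-hop property can be read from the formulas.

\emph{Surjectivity.} Let $\mu=\lambda_{\min}(D(a)-C)>0$. Choose $s^{[i]}=a$ and $\sigma_i=\sigma$ at all nodes. Then all overlaps equal one, and \eqref{eq:soft} gives $\phi_i+\pi_i\le-\mu+O(\sigma)$. For small $\sigma$ we may set $c_i=\log(-\phi_i-\pi_i)$, and \eqref{eq:map} returns $a$. Together with Proposition~\ref{pr:lmi}(a), this proves (a).

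\emph{Several hops.} Let $2\le h\le N$. We color the nodes with $h$ colors so that each node $i$ lies in a connected set $S_i$ having exactly one node of each color. Order the nodes so that each one after the first has an earlier neighbor. The first $h$ nodes receive distinct colors and form their common set $S_i$. For a later node $i$, pick an earlier neighbor $j$ and a leaf $l\ne j$ of a spanning tree of $S_j$. Give $i$ the color of $l$, and set $S_i=(S_j\setminus\{l\})\cup\{i\}$.

Each node now holds $c_i$ and a vector of length $\lceil(2N+1)/h\rceil$. Define $(s^{[i]},\tau_i)$ as the first $2N+1$ entries of the vectors held in $S_i$, concatenated in color order. As $S_j$ lies within distance $h-1$ of $j$, the resulting map is $h$-hop. Its image lies in $\Gamma$ by (a). The choice made for surjectivity remains available, by giving equal vectors to nodes of equal color. \hfill$\blacksquare$

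\subsection{Proof of Theorem~\ref{th:low}}
Put $p=k(k+1)/2=\dim\mathbb S^k$.

\emph{Step 1: two-layer networks.} Take a bipartite graph, call its two classes sources and sinks, and let $W$ be symmetric and $\cG$-sparse with zero diagonal blocks. At a source, set $v^{[i]}=\widehat w^{[i]}$ and $u^{[i]}=0$. At a sink, set $v^{[i]}=\sum_jW_{ij}z^{[j]}$ and $u^{[i]}=z^{[i]}$.

For $\gamma_R=1$, the matrix $D(a)-C$ is the direct sum of $(\beta^{[i]}-1)I$ over the sources, $(\alpha^{[i]}-1)I$ over the sinks, and $\bd(\zeta_iI)-W$. Here $\zeta_i=\alpha^{[i]}$ at sources and $\zeta_i=\beta^{[i]}$ at sinks. With $g_i=(\gamma^{[i]})^{-2}=\alpha^{[i]}\beta^{[i]}$, it follows that
\begin{equation}\label{eq:two}
\gamma\in\Gamma\iff\bd(g_iI)\succ W,
\end{equation}
and likewise for $\overline\Gamma$ with $\succeq$. Indeed, feasibility gives $\zeta_i\le g_i$. Conversely, the other factor of $g_i$ can be taken equal to one, or slightly larger in the strict case.

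\emph{Step 2: mirrored networks.} A \emph{half} is a bipartite network, with matrix $W^0$, together with a set of terminal nodes of total dimension $k$. When $K(g)=\bd(g_iI)-W^0$ is positive definite, let $S(g)\in\mathbb S^k$ be its Schur complement onto the terminals. We have $S=\Phi^\top K\Phi$, where $\Phi$ is the identity on the terminal rows and $K\Phi$ vanishes on all other rows. Only these other rows of $\Phi$ vary with $g$. Hence $\partial S/\partial g_i=\Phi_i^\top\Phi_i$, where $\Phi_i$ is block row $i$ of $\Phi$.

In Step 5 we construct halves and points $g^*$ satisfying:
\begin{itemize}
\item[(H)] $K(g^*)\succ0$, the matrix $X^*=S(g^*)$ is block diagonal with respect to the terminal nodes, and the matrices $\Phi_i^\top\Phi_i$ span $\mathbb S^k$.
\end{itemize}
Under (H), the inverse function theorem, applied to $p$ suitable coordinates of $g$, gives a neighborhood $U$ of $X^*$ and a continuous semialgebraic map $X\mapsto g(X)$ on $U$ with $K(g(X))\succ0$ and $S(g(X))=X$.

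Take two copies of the half, exchanging sources and sinks in the second. Join each terminal to its copy, using the corresponding block of $X^*$ as weight. Let $\gamma(X,Y)$ be the gains given by $g(X)$ on the first half and $g(Y)$ on the second. Eliminating the non-terminal nodes in \eqref{eq:two} leaves $\left[\begin{smallmatrix}X&-X^*\\-X^*&Y\end{smallmatrix}\right]$. Therefore
\begin{equation}\label{eq:XY}
\gamma(X,Y)\in\Gamma\iff Y\succ X^*X^{-1}X^*,
\end{equation}
and likewise for $\overline\Gamma$ with $\succeq$. Set $Y_\varepsilon(X)=(1+\varepsilon)X^*X^{-1}X^*$. There are an open ball $U_0\subseteq U$ around $X^*$ and $\varepsilon_0>0$ such that $\gamma(X,Y_\varepsilon(X))$ is defined and lies in $\Gamma$ for all $(X,\varepsilon)\in U_0\times(0,\varepsilon_0)$.

\emph{Step 3: a continuous choice of parameters.} Let $\eta$ be regular, lossless, free and $h$-hop. We claim that there are a closed ball $\mathcal B=\{X:\|X-X_0\|\le\rho\}\subset U_0$ with $\rho>0$, a number $\varepsilon_1>0$, and a continuous map $b$ on $\mathcal B\times(0,\varepsilon_1)$ such that
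\[
\eta(b(X,\varepsilon))=\gamma(X,Y_\varepsilon(X)).
\]
This is immediate if $\eta$ has a continuous right inverse.

If $\eta$ is definable, definable choice \cite[Ch.~6]{vdd} provides a definable solution $b$ on $U_0\times(0,\varepsilon_0)$. By cell decomposition \cite[Ch.~3]{vdd}, this domain splits into finitely many cells on which $b$ is continuous, arranged as graphs and bands over a finite partition of $U_0$ into cells. Choose an open cell $U_1$ of that partition. The lowest cell above it is a band $\{0<\varepsilon<\varphi(X)\}$, with $\varphi$ continuous and positive. Take $\mathcal B\subset U_1$ and $\varepsilon_1=\min_{\mathcal B}\varphi$.

\emph{Step 4: cut and paste.} Let $\mathcal S$ be the set of nodes within distance $h$ of the opposite half. We show that
\begin{equation}\label{eq:cut}
d\,|\mathcal S|\ge p .
\end{equation}
Suppose not, and fix $0<\varepsilon<\min\{\varepsilon_1,2\rho/\|X_0\|\}$. The parameters held in $\mathcal S$ define a continuous map from the $(p-1)$-sphere $\partial\mathcal B$ into $\R^{p-1}$. By the Borsuk--Ulam theorem \cite{matousek}, it takes equal values at two antipodal points $X_\pm=X_0\pm H$, with $\|H\|=\rho$.

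Use the parameters $b(X_+,\varepsilon)$ on the first half and $b(X_-,\varepsilon)$ on the second. A node reads the opposite half only inside $\mathcal S$, where the two choices agree. The output is therefore $\gamma(X_+,Y_\varepsilon(X_-))$, and it lies in $\overline\Gamma$ because $\eta$ is free. By \eqref{eq:XY}, $X_-\preceq(1+\varepsilon)X_+$. Exchanging the two choices gives $X_+\preceq(1+\varepsilon)X_-$. Thus $\pm(2+\varepsilon)H\preceq\varepsilon X_0$, and so $2\rho\le\varepsilon\|X_0\|$, a contradiction.

\emph{Step 5: the two halves.} For (a), take a path $1,\dots,p$ of nodes of dimension $k$, with terminal $p$. The positive definite cone is open, so there are invertible $k\times k$ matrices $\Psi_1,\dots,\Psi_p$, with $\Psi_p=I$, such that the $\Psi_i^\top\Psi_i$ form a basis of $\mathbb S^k$. Set $g_1^*=1$, $Q_1=I$, and recursively
\begin{align*}
W^0_{i,i+1}&=Q_i\Psi_i\Psi_{i+1}^{-1},\\
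Q_{i+1}&=g^*_{i+1}I-(W^0_{i,i+1})^\top Q_i^{-1}W^0_{i,i+1},
\end{align*}
with $g^*_{i+1}$ large enough that $Q_{i+1}\succ0$. The $Q_i$ are the pivots of block elimination, so $K(g^*)\succ0$. Back substitution gives $\Phi_i=Q_i^{-1}W^0_{i,i+1}\Phi_{i+1}$, whence $\Phi_i=\Psi_i$. Thus (H) holds. The mirrored network is a chain with $N=2p$ and $|\mathcal S|\le2h$, and \eqref{eq:cut} gives $4hd\ge N$.

For (b), take $k$ paths of scalar nodes with unit weights and positions $0,\dots,2k$. The terminals are the nodes at position $0$. For each pair $i<j$, add two nodes. Join both to position $2j$ of path $i$ with weight $1$. Join them to position $2i$ of path $j$ with weights $+1$ and $-1$, respectively. This half is bipartite, has $3k^2$ nodes, and has degrees at most four. With all entries of $g^*$ equal to $5$, diagonal dominance gives $K(g^*)\succ0$.

Eliminating a pair of added nodes changes the quadratic form by
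\[
-\tfrac15\big[(y+y')^2+(y-y')^2\big]=-\tfrac25(y^2+y'^2),
\]
where $y,y'$ are the variables of their two neighbors. The paths thus decouple, and $X^*$ is diagonal. Each path is left with a positive definite tridiagonal matrix whose off-diagonal entries are $-1$. By back substitution, every row of $\Phi$ on path $i$ is a positive multiple of the unit vector $e_i^\top$. At the added node with weights $(1,1)$, the row of $\Phi$ is then a combination of $e_i^\top$ and $e_j^\top$ with positive coefficients. The outer products of all these rows span $\mathbb S^k$, so (H) holds. The mirrored network has $N=6k^2$ and $\Delta\le4$, and $|\mathcal S|=2k$ for $h=1$. Hence $d\ge(k+1)/4>\sqrt N/10$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:patch}}
\emph{Feasibility.} The matrix $G$ is $\cG$-sparse, and its block row $i$ depends only on the parameters in $\cN_i$. By \eqref{eq:soft} and \eqref{eq:patch},
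\[
\textstyle D_i(a(i))-G_{ii}\succ\sum_{j\ne i}\|G_{ij}\|\,I .
\]
Block diagonal dominance gives $D(a)\succ G$, and Lemma~\ref{le:glue} gives $G\succeq C$. The map is therefore analytic, $1$-hop and $\Gamma$-valued. Its size is $4+\max_i\sum_{P\ni i}\nu_P$, where $\nu_P\le|P|(\Delta+1)\bar k^2$.

\emph{Attained points.} We claim that \eqref{eq:patch} attains $a$ whenever
\begin{equation}\label{eq:dec}
\textstyle D(a)-C=\sum_PV_P+\bd(R_i),\qquad R_i\succ0,
\end{equation}
with each $V_P\succeq0$ being $\cG$-sparse and supported on $P$. Let every node of $P$ hold the entries of $V_P$, and take $\hat a^{[i]}=a(i)$ and $\sigma_i=\sigma$. On the coordinates of $P$ we get $\widetilde Z_P=V_P+\phi_PI$, where $\phi_P\le O(\sigma)$ by \eqref{eq:soft}. Hence $G_{ij}=0$ for $i\ne j$, and $G_{ii}-D_i(a(i))\preceq-R_i+O(\sigma)I$. For small $\sigma$, the first two terms in the bracket of \eqref{eq:patch} have a negative sum, which $e^{c_i}$ can cancel. This proves the claim.

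Now fix $a$ with $K=D(a)-C\succ0$, and take $0<\mu<\lambda_{\min}(K)$.

\emph{Parts (a) and (b).} For (a), use the single patch $\cV$, with $V_\cV=K-\mu I$ and $R_i=\mu I$. For (b), let the patches be the edges, so that $\nu_P\le\bar k(2\bar k+1)$. We decompose $K'=K-\mu I$ as in \cite{agler}. If $i$ is a leaf with neighbor $j$, set
\[
V_{\{i,j\}}=\begin{bmatrix}K'_{ii}&K'_{ij}\\K'_{ji}&K'_{ji}(K'_{ii})^{-1}K'_{ij}\end{bmatrix}\succeq0 .
\]
Subtracting it leaves a positive definite Schur complement with the sparsity of the smaller tree. Repeat, and assign the final remainder to the last edge. This gives \eqref{eq:dec} with $R_i=\mu I$.

\emph{Parts (c) and (d).} We use the IMS localization technique \cite{cfks}. Suppose that $\psi_P:\cV\to\R$ vanishes outside $P$, that $\sum_P\psi_P(i)^2=1$ for all $i$, and that on every edge
\begin{equation}\label{eq:pu}
\textstyle\Omega_{ij}:=\sum_P\psi_P(i)\psi_P(j)\ge1-\varepsilon/(2\Delta).
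\end{equation}
Then $0<\Omega_{ij}\le1$ on edges, so each edge lies in a patch. Start from the positive semidefinite matrices with blocks $\psi_P(i)K_{ij}\psi_P(j)$. For each edge, add $1-\Omega_{ij}$ times the principal submatrix of $K$ on $\{i,j\}$ to the matrix of one patch containing that edge. The resulting $V_P\succeq0$ satisfy
\[
\textstyle\sum_PV_P=K+\bd(\vartheta_iK_{ii}),
\]
where $\vartheta_i=\sum_{j\in\cN_i\setminus\{i\}}(1-\Omega_{ij})\le\varepsilon/2$.

Changing the sign of $v$ in $K\succ0$ gives $D(a)+J-E^\top E\succ0$. Hence $D(a)+C\succ0$, that is, $K\prec2D(a)$. Consequently,
\[
D((1+\varepsilon)a)-C-\sum_PV_P=\bd\big(\varepsilon D_i(a(i))-\vartheta_iK_{ii}\big)
\]
is positive definite, and $(1+\varepsilon)a$ is attained. The image thus contains $(1+\varepsilon)^{-1}\Gamma\supseteq(1-\varepsilon)\Gamma$. It remains to construct the functions $\psi_P$.

For (c), let $L$ be the smallest even integer with $L\ge\pi\sqrt{2\ell/\varepsilon}$. For $c\in(L/2)\mathbb Z$, put $f_c(x)=\cos(\pi(x-c)/L)$ if $|x-c|\le L/2$, and $f_c(x)=0$ otherwise. On each interval $[c,c+L/2]$ only two of these functions are non-zero, and they are the cosine and sine of the same angle. Thus, for integers $x$,
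\[
\textstyle\sum_cf_c(x)^2=1,\qquad\sum_cf_c(x)f_c(x+1)=\cos(\pi/L).
\]
Let the $\psi_P$ be the $\ell$-fold tensor products of the $f_c$, restricted to $\cV$, and let the patches be their non-empty supports. On edges, $\Omega_{ij}=\cos(\pi/L)\ge1-\varepsilon/(4\ell)$, which gives \eqref{eq:pu} because $\Delta\le2\ell$. Each node lies in at most $2^\ell$ patches of at most $L^\ell$ nodes, and the size bound follows.

For (d), we use the theorem of Klein, Plotkin and Rao \cite{kpr}, in the probabilistic form of \cite{ft}. It provides an absolute constant $\kappa$ with the following property. For $0<\delta<1$, every planar graph has a random partition such that nodes in the same part are at distance at most $\kappa/\delta$ in the graph, and each edge is cut with probability at most $\delta$. Take $\delta=\varepsilon/(2\Delta)$, let $\cP$ consist of all possible parts, and set $\psi_P(i)=\Pr[P\text{ is a part}]^{1/2}$ for $i\in P$. Then $\sum_P\psi_P(i)^2=1$, and $\Omega_{ij}$ is the probability that $\{i,j\}$ is not cut, so \eqref{eq:pu} holds. Every patch containing $i$ is a subset of the ball of radius $\kappa/\delta$ around $i$. The number and the cardinalities of these patches are therefore bounded in terms of $\varepsilon$ and $\Delta$. \hfill$\blacksquare$

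\end{document}
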